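# Near misses of the threshold limit a Markov approximation of spiking networks to order 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Li, Wang, Tao and Xiao reduce leaky integrate-and-fire (LIF) networks to differential equations through a Markov model with $M$ voltage states, in which synapses act by "pending kicks". They left the convergence of this model, and its speed, open. We settle both questions for finite, recurrent, conductance-based networks on a finite time interval. We assume filtered external input, initial voltages and currents with regular densities, an arbitrarily narrow spread of the reset potential, and a finely resolved refractory clock. The weak error in the law of the spike raster is then $(c+o(1))M^{-2/3}$, with an explicit leading term. This term comes from voltage traces that turn around just below threshold. Under mild conditions, $c>0$ on every sufficiently long interval, so the model is not first-order accurate. The lower bound already holds for the first spike, and thus for any reset or refractory rule. Finally, cancelling opposing currents before moving the voltage gives a Markov model on the same states whose error, under the same assumptions, is $O(M^{-3/4+\kappa})$ for every $\kappa>0$.

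## Highlights

- With filtered input, random starting states and a fine refractory clock, the pending-kick model converges to the LIF network at any coupling strength.
- Under mild further conditions its order is exactly $2/3$, and the probability that the network fires is biased upward.
- The obstruction comes from applying opposing currents separately. A change of transition rates removes it.

## 1 Introduction

Spiking networks are hard to reduce because of the threshold: a small change of voltage can create or delete a spike, which then affects the whole network. Finite-state Markov models turn the threshold into an ordinary transition. Chang et al. [1], building on Li, Chariker and Young [2], make this the first step of a chain of reductions ending in a small system of differential equations. They cut the voltage range into $M$ bins of width $a$ and split each synaptic input into kicks of size $O(a)$.

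How much is lost in this first step? Section 2.2 of [1] conjectures weak convergence as $M\to\infty$ and leaves the proof and the rate open. Two rates suggest themselves. The subthreshold fluctuations have size $a^{1/2}$, as usual for jump approximations of differential equations [3]. They are centered to leading order, so one might hope that expectations are accurate to order $a$.

Here we show that the order is $2/3$. Suppose that an LIF voltage trace has a smooth maximum near the threshold. At time distance $x$ from the maximum it has dropped by about $x^2$, while the Markov voltage has fluctuated by about $\sqrt{ax}$. These balance at $x\sim a^{1/3}$. The Markov maximum is therefore too high by an amount of order $a^{2/3}$, which does not average out. For a single prescribed maximum this effect is classical [4–7].

A recurrent network adds three difficulties. Its maxima are created by its own spikes and can be nearly flat or nearly tied. Spike times depend discontinuously on earlier ones. Kick pools also survive resets, so the errors in successive spikes are correlated. We must show that none of these lets the larger $a^{1/2}$ fluctuations enter the mean.

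We prove three results for a fixed network with filtered external input, a fixed horizon and a random initial state (Assumption 1).

- Theorem 1 gives the $a^{2/3}$ term of the error, uniformly over bounded Lipschitz observables of the raster. It also needs a spread of the reset potential and a fine refractory clock (Assumption 2).
- Theorem 2 shows that this term is nonzero on long horizons, provided the network can stay silent without input and some neuron receives individually subthreshold external spikes. It does not need Assumption 2.
- Theorem 3 gives, under both assumptions, a model on the same states with a strictly better order.

Section 2 defines the models. Section 3 derives the firing law between two spikes, and Section 4 proves the network results. Section 5 compares them with earlier work, and Section 6 discusses their scope. Technical estimates are in the Appendix.

## 2 The LIF network and its Markov model

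### 2.1 Leaky integrate-and-fire networks

Fix $N$ neurons, each excitatory or inhibitory, and a horizon $T$. The rest potential is $0$, the threshold is $\theta$, and $\varepsilon^I<0<\theta<\varepsilon^E$. Omitting the neuron index,

$$
\dot V=f(t,V):=-g_LV+\sum_{R\in\{\mathrm{ext},E,I\}}g^R(t)\,d_R(V),\qquad
g^R(t)=\sum_{\ell:\,r_\ell\le t}\frac{S_\ell}{\tau^R}e^{-(t-r_\ell)/\tau^R}.\tag{1}
$$

Here $d_{\rm ext}=1$, $d_E(v)=\varepsilon^E-v$ and $d_I(v)=\varepsilon^I-v$. The constants $g_L$ and $\tau^R$ are positive. The second sum runs over the type-$R$ *arrivals* at the neuron, with times $r_\ell$ and weights $S_\ell\in[0,S_{\max}]$. There are three kinds.

- One arrival of each type at time $0$ sets the initial drives.
- External spikes reach neuron $i$ as a Poisson train of rate $\lambda_i$ and weight $S_i^{\rm ext}$.
- The $k$th spike of neuron $j$ reaches $i$ with weight $S_{ijk}$. This array may have any law, so both annealed and quenched architectures are included.

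A neuron fires on reaching $\theta$ and is released after a refractory time $\tau^{\rm ref}>0$. An *episode* runs from time $0$, or from a release, to the next spike. It starts at voltage $\theta-\zeta$, and we call $\zeta$ its *gap*.

### 2.2 The pending-kick model

We recall the model of [1, Sect. 2.2]. Let $a=(\theta-\varepsilon^I)/M$. Voltages lie in $a\mathbb Z$, starting values are rounded down, and a neuron fires when $V\ge\theta$. The voltage changes only at *events*. An event with mark $z$ moves $v$ to $v+aJ(v,z)$.

**Kicks.** A type-$R$ arrival of weight $S$ adds $\lfloor S/a\rfloor$ kicks to a pool $H^R$. Each leaves the pool after an independent exponential delay of mean $\tau^R$. It then acts with $J(v,z)=\lfloor d_R(v)+z\rfloor$, where $z$ is uniform on $[0,1)$. This is the Bernoulli rounding used in [1].

**Leak.** Leak events $(r,z)$ form a Poisson process of intensity $g_L/a$ on $[0,T]\times(0,\infty)$. They act with $J(v,z)=-\operatorname{sgn}(v)\mathbf 1_{z<|v|}$.

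**Refractory periods.** A spike starts $N_{\mathcal R}$ independent exponential clocks of mean $\tau^{\rm ref}$. The neuron ignores events until more than $(1-e^{-1})N_{\mathcal R}$ clocks have rung.

### 2.3 Assumptions and the measure of error

**Assumption 1.** The initial gap of each neuron has a Lipschitz density with compact support in $(0,\theta-\varepsilon^I)$. The weight $y_i$ of its external arrival at time $0$ has a bounded density.

**Assumption 2.** The later gaps of each neuron share a density of the same kind, and $N_{\mathcal R}\ge a^{-2}$.

The gaps, the $y_i$, the external trains and the array of remaining weights are mutually independent. They have the same law in both models.

In [1] the reset is exactly to rest. Assumption 2 replaces it by a noisy reset [8], which may be confined to any neighborhood of rest.

A raster on $[0,T]$ consists of a word $w=(i_1,\dots,i_n)$ of neuron labels and of times $s\in\Sigma_n=\{0\le s_1\le\dots\le s_n\le T\}$. Let $\|\Psi\|=\sup|\Psi|+\operatorname{Lip}\Psi$, with distances in the maximum norm. An observable is a family $\Phi=(\Phi_w)$ of functions of $s$, with $\|\Phi\|=\sup_w\|\Phi_w\|$. Write $\mathsf S^a$ and $\mathsf S$ for the Markov and LIF rasters, and set

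$$
\operatorname{err}(a)=\sup_{\|\Phi\|\le1}\big|\mathbb E\Phi(\mathsf S^a)-\mathbb E\Phi(\mathsf S)\big|.
$$

No continuity between different words is required. Thus $\operatorname{err}(a)$ also bounds the total variation error of the spike counts and of the firing order.

**Conventions.** Throughout, $a$ is small. By Hoeffding's inequality, a refractory duration differs from $\tau^{\rm ref}$ by more than $a^{3/4}$ with probability at most $2e^{-c/\sqrt a}$. We replace such durations by $\tau^{\rm ref}$, which changes the law of the raster by $o(a)$. Both networks then fire at most a fixed number $n_0$ of spikes.

The *environment* consists of the weights and the external trains. The *noise* consists of the delays, marks, leak events and refractory clocks. We write $\mathbf E$ and $\|\cdot\|_q$ for expectations and $L^q$ norms given the environment, and $\mathbb E$ for the full expectation.

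The letter $C$ denotes a bound of the form $C_0(1+n_{\rm ext})^{C_0}$, where $n_{\rm ext}$ is the number of external spikes. All its moments are finite. The letter $Q\ge1$ denotes a random variable such that

$$
\|Q\|_q\le C_{q,\kappa}\,a^{-\kappa}\quad\text{for all }q<\infty,\ \kappa>0.
$$

Both may change from line to line. Neither depends on the arguments $t,\zeta,s,\Phi$ below. By taking $q$ large, the maximum of polynomially many (in $1/a$) variables that obey these bounds uniformly is again a $Q$.

## 3 Deriving the firing law of one episode

### 3.1 The LIF neuron

Prescribe a history $(w,s)$ of at most $n_0$ spikes, and consider the last episode of one neuron. Its LIF release time $b$ is either $0$ or $\tau^{\rm ref}$ after its last spike. Let $p$ and $P$ be the density and distribution function of its gap.

Ignore the threshold, and let $\phi$ solve (1) with $\phi(b)=\theta-\zeta$. Put

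$$
G=g_L+g^E+g^I,\quad u(t)=f(t,\theta),\quad \Lambda(t)=e^{\int_b^tG},\quad X(t)=\int_b^t\Lambda u .
$$

For $t<b$, freeze $\phi,\Lambda,X$ at their initial values. Differentiation gives

$$
\Lambda(t)\,(\phi(t)-\theta)=X(t)-\zeta.\tag{2}
$$

The probability of firing by time $t$ is therefore

$$
F(t;s)=P(\bar X),\qquad \bar X=\max_{v\le t}X(v).
$$

The conductance $G$ is bounded independently of $n_{\rm ext}$. Moving an arrival by $\eta$ changes the drives by $O(\eta)$ in $L^1$. Hence $\phi,\Lambda,X,\bar X,F$ are bounded by $C$ and are $C$-Lipschitz in all their arguments. We let $\zeta$ range over an interval $[0,C]$ containing the support of $p$ and all values of $\bar X$.

### 3.2 The Markov neuron

Let $V^a$ be the Markov voltage for the same history, again without threshold and frozen before its release. Given the noise, let $F^a(t;s)$ be the probability over $\zeta$ that $V^a$ reaches $\theta$ by time $t$. Define the centered sum

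$$
Z(t,\zeta,s)=(1-\mathbf E)\Big[a\sum_{\text{events }(r,z):\ b<r\le t}\Lambda(r)J(\phi(r),z)\Big].
$$

**Lemma 1.** *The following estimates hold.*

*(a) For all $\pi=(t,\zeta,s)$ and $\pi'$, we have $|Z(\pi)-Z(\pi')|\le Q(\sqrt{a|\pi-\pi'|}+a)$. In particular, $|Z|\le Q\sqrt a$.*

*(b) For all $\pi$, we have $|\Lambda(V^a-\phi)-Z|\le Qa^{3/4}$.*

*(c) For fixed $\zeta,s$, the oscillation of $Z$ over a time interval $I$ has $L^4$ norm at most $C(\sqrt{a|I|}+a)$.*

The proof is in Appendix A1. Now set

$$
\rho(t;s)=\sup_{v\le t}\big[X(v)+Z(v,\bar X,s)\big]-\bar X,\qquad D(t;s)=p(\bar X)\,\rho(t;s).
$$

**Lemma 2.** *For all $(t,s)$, we have $|D|\le Q\sqrt a$ and $|F^a-F-D|\le Qa^{3/4}$.*

*Proof.* Lemma 1(a) gives $|\rho|\le Q\sqrt a$. The neuron has fired exactly when $\sup_{v\le t}\Lambda(V^a-\theta)\ge0$. By (2) and Lemma 1(b), this supremum equals

$$
\sup_{v\le t}[X(v)+Z(v,\zeta,s)]-\zeta+O(Qa^{3/4}).
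$$

Outside a window $|\zeta-\bar X|\le Q\sqrt a$, it has the sign of $\bar X+\rho-\zeta$. Inside the window it equals $\bar X+\rho-\zeta+O(Qa^{3/4})$, by Lemma 1(a). Since $p$ is bounded, $F^a=P(\bar X+\rho)+O(Qa^{3/4})$. Since $p$ is Lipschitz, $P(\bar X+\rho)=F+D+O(Qa)$. ∎

### 3.3 Near misses

We first show that flat or tied maxima are rare. For $t>b$, let $\gamma=\gamma(t;s)$ be the largest number in $[0,1]$ for which some $t_*\in[b,t]$ satisfies

$$
X(t_*)-X(v)\ge\gamma\,(v-t_*)^2\quad\text{on }[b,t].\tag{3}
$$

For $t\le b$ put $\gamma=1$. Write $y$ for the neuron's initial external weight.

**Lemma 3.** *With all other data fixed, $\operatorname{Leb}\{y:\gamma<x\}\le Cx$ for every $x>0$.*

*Proof.* We use the sliding-paraboloid argument from elliptic regularity theory [9]. Write $X=X_0+yA$, where $X_0$ and $A$ do not depend on $y$, and $A'\ge c>0$ on $[b,t]$.

Fix $\xi>0$. For $y'\in\mathbb R$, choose a maximizer $v(y')$ of $X_0+y'A+\xi A^2$ on $[b,t]$, and put $m(y')=A(v(y'))$. The function $m$ is nondecreasing. At $y=y'+2\xi m(y')$, maximality gives

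$$
X(v(y'))-X(v)\ge\xi\,(A(v)-m(y'))^2\ge\xi c^2(v-v(y'))^2.
$$

The increasing map $y'\mapsto y'+2\xi m(y')$ has jumps of total size at most $2\xi A(t)$. Its range omits a set of at most that measure. Take $\xi=x/c^2$. ∎

Let $B$ be a two-sided Brownian motion. Its parabolic maximum has mean [6, 7]

$$
\chi=\mathbb E\max_x\big(B(x)-x^2/2\big)=0.99619\ldots
$$

Randomly rounding $x$ gives the second moment $m_2(x)=x^2+\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. At threshold, the voltage noise thus has variance rate $a\sigma^2$, with

$$
\sigma^2(t)=g_L\theta+\sum_Rg^R(t)\,m_2(d_R(\theta)).\tag{4}
$$

Suppose that $X$ has a unique maximizer $t_*$ on $[b,t]$, that $t_*$ is neither an endpoint nor an arrival time, and that $u'(t_*)<0$. In this case define

$$
h(t;s)=\chi\,p(\bar X)\,\Lambda(t_*)\left(\frac{\sigma(t_*)^4}{|u'(t_*)|}\right)^{1/3}.\tag{5}
$$

Otherwise put $h=0$. The factor $p(\bar X)\Lambda(t_*)$ is the voltage density at threshold at the moment when the net current there changes sign.

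**Lemma 4.** *We have $0\le\mathbf ED\le Ca^{2/3}\gamma^{-1/3}$. For each $(t,s)$ and almost every $y$, $a^{-2/3}\mathbf ED\to h$.*

*Proof.* We may assume $t>b$ and $\gamma>0$. Write $Z(v)=Z(v,\bar X,s)$. Since $Z(t_*)$ is centered, $\mathbf E\rho=\mathbf EY$, where

$$
Y=\sup_{b\le v\le t}\big[Z(v)-Z(t_*)-(\bar X-X(v))\big]\ge0.
$$

Let $O_x$ be the oscillation of $Z$ within distance $x$ of $t_*$. We use the following peeling bound. Suppose that for some $\ell,\omega>0$ and $\beta\ge2\alpha\ge1$,

$$
\|O_{x\ell}\|_4\le Cx^\alpha\omega\ \ (x\ge1),\qquad \bar X-X(v)\ge\omega\,(|v-t_*|/\ell)^\beta.\tag{6}
$$

Because $(O-x)_+\le O^4/x^3$, the shell $2^{k-1}<|v-t_*|/\ell\le2^k$ contributes at most $C2^{-k}\omega$ to $\mathbf EY$. Hence $\mathbf EY\le C\omega$.

By (3) and Lemma 1(c), (6) holds with $\alpha=\frac12$, $\beta=2$, $\ell=(a/\gamma^2)^{1/3}$ and $\omega=a^{2/3}\gamma^{-1/3}$. This proves the first claim.

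For the limit, discard the finitely many $y$ for which a one-sided value of $u$ vanishes at an endpoint or an arrival time. If $t_*$ is such a time, then $\bar X-X(v)\ge c|v-t_*|$ for some $c\in(0,1]$. Now (6) holds with $\alpha=\frac12$, $\beta=1$, $\ell=a/c^2$ and $\omega=a/c$. Thus

$$
\mathbf EY\le Ca/c=o(a^{2/3}).\tag{7}
$$

Otherwise $u(t_*)=0$ and $u'(t_*)<0$. By (2), $\phi(t_*)=\theta$. Put $v=t_*+a^{1/3}x$ and divide heights by $a^{2/3}$. The drop $\bar X-X(v)$ converges locally uniformly to $\Lambda(t_*)|u'(t_*)|x^2/2$.

The increment $Z(v)-Z(t_*)$ converges in finite-dimensional distributions to $\Lambda(t_*)\sigma(t_*)B(x)$, by Lindeberg's theorem. Indeed, each event has rescaled size $O(a^{1/3})$, the variances are given by (4), and disjoint intervals have rescaled covariance $O(a^{1/3})$. Fourth moments stay bounded by Lemma 1(c).

By peeling, restricting to $|x|\le L$ costs $O(1/L)$ in the rescaled mean. By Lemma 1(c), restricting further to a grid of mesh $\eta$ costs $O_L(\eta^{1/4})+o(1)$. Let $a\to0$, then $\eta\to0$, then $L\to\infty$. Brownian scaling gives (5). ∎

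### 3.4 Dependence on earlier spikes

We use $D(t;s)$ in three ways: with $t$ free, with $t=T$, and with $t=s_n$. In each case, let $\pi$ denote the free variables among $t,s$.

The *knots* are $0,T,b,t,s_1,\dots,s_n$ and the neuron's external arrival times. We identify knots that coincide as functions of $\pi$. Let $\delta(\pi)$ be the least distance between two knots that are not both constant, capped at $1$. Then $\delta$ does not depend on $y$, and $\operatorname{Leb}\{\pi:\delta<x\}\le Cx$.

**Lemma 5.** *In each of the three cases, for all $\pi,\pi'$,*

$$
|D(\pi')-D(\pi)|\le Q\big(a^{1/4}|\pi-\pi'|+e(\pi)\big),\qquad e(\pi)=\min\Big\{\sqrt a,\ \frac{a^{3/4}}{\gamma(\pi)\delta(\pi)}\Big\}.
$$

The proof is in Appendix A2.

## 4 The Markov model converges with order 2/3

### 4.1 The law of the raster

Fix a word $w$ of length $n$. For $s\in\Sigma_{j-1}$, let $F_j(t;s)$ be the firing function of neuron $i_j$ under the first $j-1$ spikes. For $s\in\Sigma_n$, let $F^{(i)}(s)$ be that of neuron $i$ at time $T$ under the whole history. We index $F^a$, $D$ and $h$ in the same way. With $s_0=0$, define

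$$
(K_j\Psi)(s)=\int_{(s_{j-1},T]}\Psi(s,t)\,d_tF_j(t;s),\qquad \mu_j=K_1\cdots K_j.
$$

Each $\mu_j$ is a measure on $\Sigma_j$ with mass at most $1$ and density at most $C$. We take $\mu_0$ to be a unit mass. Then

$$
\mathbf E\Phi(\mathsf S)=\sum_w\mu_n(\Psi_n),\qquad \Psi_n=\Phi_w\prod_i(1-F^{(i)}).\tag{8}
$$

To see this, define $s_j$ recursively as the firing time of the current episode of $i_j$ under the input $s_1,\dots,s_{j-1}$. Each step uses a new gap, so $s_j$ has conditional distribution function $F_j$. By causality, the raster has word $w$ exactly when $s_1<\dots<s_n\le T$ and none of the $N$ last episodes fires by $T$. Simultaneous spikes have probability zero.

Given the noise, the same argument yields (8) for $\mathsf S^a$, with $F^a,K_j^a,\mu_j^a$ in place of $F,K_j,\mu_j$.

For Lipschitz $\Psi$, integration by parts gives $K_j\Psi=\mathcal L_\Psi F_j$, where

$$
(\mathcal L_\Psi A)(s)=\Big[\Psi(s,t)A(t;s)\Big]_{t=s_{j-1}}^{t=T}-\int_{s_{j-1}}^T\partial_t\Psi(s,t)\,A(t;s)\,dt.\tag{9}
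$$

We extend $\Psi$ to $[0,T]^j$ without increasing its norm. Then $\|K_j\Psi\|\le C\|\Psi\|$. Indeed, a change of $s$ inside $\Psi$ is controlled by the mass of $dF_j$, and a change inside $F_j$ or the lower limit is controlled by (9).

Put $\Psi_{j-1}=K_j\Psi_j$ and $\Psi^{(i)}=\Phi_w\prod_{k\ne i}(1-F^{(k)})$. The leading error will be

$$
\mathcal B(\Phi)=\mathbb E\sum_w\Big[\sum_{j=1}^n\mu_{j-1}\big(\mathcal L_{\Psi_j}h_j\big)-\sum_{i=1}^N\mu_n\big(\Psi^{(i)}h^{(i)}\big)\Big].\tag{10}
$$

This is the first variation of (8) when every $F$ is perturbed in the direction $h$. It does not depend on $a$.

### 4.2 Recurrent networks

**Theorem 1.** *Under Assumptions 1 and 2, $\mathcal B$ is a bounded linear functional, and*

$$
\sup_{\|\Phi\|\le1}\big|\mathbb E\Phi(\mathsf S^a)-\mathbb E\Phi(\mathsf S)-a^{2/3}\mathcal B(\Phi)\big|=o(a^{2/3}).
$$

*In particular, $\operatorname{err}(a)=(\|\mathcal B\|+o(1))\,a^{2/3}$.*

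*Proof.* Telescoping gives

$$
\mu_n^a(\Psi_n)-\mu_n(\Psi_n)=\sum_{j=1}^n\mu_{j-1}^a\big(\mathcal L_{\Psi_j}(F_j^a-F_j)\big).
$$

This holds for any Lipschitz $\Psi_n$. By Lemma 2, simultaneously for all Lipschitz $\Psi$,

$$
|\mu_j^a(\Psi)-\mu_j(\Psi)|\le Q\sqrt a\,\|\Psi\|.\tag{11}
$$

Now expand also the product $\prod_i(1-F^{a,(i)})$ using Lemma 2. Given the noise, the contribution of $w$ to the error is

$$
\sum_j\mu_{j-1}^a\big(\mathcal L_{\Psi_j}D_j\big)-\sum_i\mu_n^a\big(\Psi^{(i)}D^{(i)}\big)+O(Qa^{3/4}).\tag{12}
$$

Each term has the form $\mu^a(W)$ with $|W|\le Q\sqrt a$. The measure and the integrand share the same noise, so we must separate them before averaging. Appendix A3 deduces from Lemma 5 that

$$
|W(s')-W(s)|\le Q\big(a^{1/4}|s-s'|+\bar e(s)\big),\qquad \bar e(s)=e(T;s)+e(s_{\rm last};s)+\int_0^Te(t;s)\,dt.\tag{13}
$$

Here $s_{\rm last}$ is the last spike time of the history. With this $Q$, form the Lipschitz envelopes

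$$
W^+(s)=\sup_{s'}\big[W(s')-Qa^{1/4}|s-s'|\big],\qquad W^-(s)=\inf_{s'}\big[W(s')+Qa^{1/4}|s-s'|\big].
$$

They satisfy $W^-\le W\le W^+$, $|W^\pm-W|\le Q\bar e$ and $\|W^\pm\|\le Qa^{1/4}$. Both measures are positive, so applying (11) to $W^\pm$ gives

$$
|\mu^a(W)-\mu(W)|\le Qa^{3/4}+Q\,\mu(\bar e).
$$

For $0<\kappa<1$ we have $e\le a^{3/4-\kappa/4}(\gamma\delta)^{\kappa-1}$. Bound the density of $\mu$ by $C$. Integrate first over $y$, using Lemma 3, and then over the times, using the bound on $\delta$. This gives

$$
\mathbb E|\mu^a(W)-\mu(W)|=O(a^{3/4-\kappa})\quad\text{for every }\kappa>0.\tag{14}
$$

We may therefore replace $\mu^a$ by $\mu$ in (12). Averaging over the noise then replaces $D$ by $\mathbf ED$.

By Lemma 4, $a^{-2/3}\mathbf ED\to h$ almost everywhere, under the bound $C\gamma^{-1/3}$. By Lemma 3, this bound is integrable over the environment and the times, in all three cases of Section 3.4. The convergence thus holds in $L^1$. The densities of the $\mu_j$ and the norms of the $\Psi$'s are at most $C$, so (10) is bounded and the convergence is uniform in $\Phi$. ∎

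### 4.3 The lower bound

In this subsection, $F^{(i)}$ and $h^{(i)}$ refer to the empty history.

**Theorem 2.** *Under Assumption 1, and for any reset and refractory rules,*

$$
\mathbb P(\mathsf S^a\ne\emptyset)-\mathbb P(\mathsf S\ne\emptyset)=(c_T+o(1))\,a^{2/3},\qquad c_T=\mathbb E\sum_ih^{(i)}\prod_{k\ne i}(1-F^{(k)}).
$$

*Suppose further that*

1. *with positive probability, the LIF network would never fire if its external trains were removed;*
2. *some neuron has $\lambda_i>0$ and $0<S_i^{\rm ext}<\theta$.*

*Then $c_T>0$ for all sufficiently large $T$, and $\liminf_{a\to0}a^{-2/3}\operatorname{err}(a)\ge c_T$.*

*Proof.* The expansion is the contribution of the empty word in the preceding proof. It involves only first episodes, so Assumption 2 is not used.

For positivity, let neuron 1 satisfy condition 2. Write $X_i^0$ for the function $X$ of neuron $i$ with no arrivals after time $0$. By condition 1, the initial weights satisfy $P_i(\sup_tX_i^0)<1$ for all $i$ with positive probability. Fix such weights, and choose $\zeta_0>\sup_tX_1^0$ with $p_1(\zeta_0)>0$. The voltage $\phi$ with gap $\zeta_0$ stays below $\theta$ and tends to $0$.

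An external spike at time $r$ adds a nonnegative response to $\phi$. This response is at most $S_1^{\rm ext}<\theta$, decays exponentially, and exceeds a positive constant on $[r+1,r+2]$, all uniformly in $r$.

Place $n$ spikes at the times $t_0+kd$, $0\le k<n$, with $t_0$ and $n$ large. For $d=1/n$ the voltage exceeds $\theta$, while for large $d$ its maximum is below $\theta$. By continuity, some $d$ gives $\max\phi=\theta$. By (2), this means $\max X=\zeta_0$, and also $X(t)\to-\infty$.

Hence there are a time $T_0$ and a neighborhood of this spike configuration on which $p_1(\max X)>0$ and $X<0$ on $[T_0,\infty)$. For $T\ge T_0$, the maximum of $X$ on $[0,T]$ is then interior. It is not at an external arrival, since $X'$ jumps upward there. As $\gamma>0$ almost surely, $h^{(1)}>0$.

Take $T_0$ larger than all these spike times. With positive probability, neuron 1 receives such a configuration and the others receive no external spikes in $[0,T]$. On this event $F^{(k)}<1$ for all $k\ne1$. Finally, one $T_0$ works for a set of initial weights of positive probability. ∎

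**Other kick sizes.** Replacing $d_R$ by $q_Rd_R$ and the weights by $S/q_R$, for constants $q_R>0$, changes the kicks but not the LIF network. Our proofs apply unchanged. Since $m_2(x)\ge|x|$, the rate $\sigma^2$ is at least the sum of the absolute currents. At $t_*$ these currents balance, so $\sigma^2\ge2g_L\theta$. No fixed choice of kick sizes improves the order.

**Instantaneous external input.** The choice $\tau^{\rm ext}=0$ is also allowed in [1]. For the empty history no event time depends on the parameters, so Lemmas 1 and 2 hold with external spikes acting as deterministic jumps. We still have $\mathbf E\rho\ge0$. When no external spike arrives and $h>0$, the limit in Lemma 4 applies as before. Fatou's lemma therefore gives a lower bound of order $a^{2/3}$ whenever the initial conductances alone make $h^{(i)}\prod_{k\ne i}(1-F^{(k)})$ positive with positive probability.

### 4.4 Cancelling currents improves the order

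The noise (4) stays positive when the net current vanishes. This suggests a *net-current model* on the same states. Its pools fill and empty as before, but kicks and leak events no longer move the voltage. Instead, put

$$
f^a(t,v)=-g_Lv+\sum_R\frac{aH^R(t)}{\tau^R}\,d_R(v).
$$

The voltage moves by $a\operatorname{sgn}f^a$ at rate $|f^a|/a$. This is the familiar upwind rule, applied to the total current.

**Theorem 3.** *Under Assumptions 1 and 2, the net-current model satisfies $\operatorname{err}(a)=O(a^{3/4-\kappa})$ for every $\kappa>0$.*

The proof is in Appendix A4.

## 5 Comparison with previous results

### 5.1 Comparison with Markov reductions and time stepping

Li, Chariker and Young [2] proved ergodicity for a Markov network with pending kicks. Chang et al. [1] support the LIF limit by simulation. Wang, Tao and Xiao [10] extend the construction to other neuron models. For FitzHugh–Nagumo neurons they observe an upward bias of firing rates, which they relate to numerical diffusion. To our knowledge, no rate had been proved for the pending-kick approximation of an LIF network.

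Dou, Chen, Lin and Xiao [11] study Euler–Maruyama time stepping for current-based LIF networks, where slow threshold crossings are also the main difficulty. They obtain weak order one under hypotheses on the backward equation and on the numerical marginals. Their scheme adds no noise directly to the voltage. Theorem 2 shows that the voltage noise of the pending-kick model rules out the analogous first-order bound in $a$. Our hypotheses concern only the model and its initial data.

### 5.2 Comparison with maxima of random walks

The cube-root correction to the maximum of a Markov chain whose mean path has a nondegenerate peak is due to Daniels [4] and Barbour [5]. Daniels and Skyrme [6] expressed $\chi$ through Airy functions, and Janson, Louchard and Martin-Löf [7] give complete proofs and numerical values. The local limit in Lemma 4 is this classical mechanism.

What we add is its passage to a recurrent network with resets. Lemma 3 controls the shapes of the peaks, Eq. (8) handles the discontinuous feedback, and Eq. (14) controls the memory of the pools.

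## 6 Discussion

**Consequences.** When Theorems 1 and 2 both apply, an error $\eta$ requires of order $\eta^{-3/2}$ voltage states as $\eta\to0$, and this many suffice. The expansion also determines the correct extrapolation:

$$
\tfrac13\big(4\,\mathbb E\Phi(\mathsf S^{a/8})-\mathbb E\Phi(\mathsf S^a)\big)=\mathbb E\Phi(\mathsf S)+o(a^{2/3}).
$$

For a neuron driven only by a current that decays with time constant $\tau$, (5) amounts to lowering the threshold at the peak by $\chi(4g_L\tau\theta)^{1/3}a^{2/3}$. With $g_L^{-1}=20$ ms, $\tau=2$ ms and $a=\theta/100$, this leading term is about $3.4$ bins.

**Limitations.** The constants depend on $N$, $T$ and the gap densities. We do not prove the upper bound for an exactly deterministic reset or for $\tau^{\rm ext}=0$, and we do not claim that the exponent $3/4$ in Theorem 3 is optimal. Our results concern the first reduction in [1], from the LIF network to the Markov model. The later coarse-graining introduces separate errors.

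## Appendix

We use the Burkholder–Rosenthal inequality [12]. If a martingale $\mathcal M$ starts at $0$ and has jumps at most $j$, then for $q\ge2$,

$$
\|\sup|\mathcal M|\|_q\le C_q\big(\|\langle\mathcal M\rangle^{1/2}\|_q+j\big),\tag{15}
$$

where $\langle\mathcal M\rangle$ is its total predictable quadratic variation. This covers centered independent sums and compensated Poisson sums.

### A1 Proof of Lemma 1

Each $J(v,z)$ is nonincreasing in $v$ and drops by at most $1$ between adjacent lattice points. Every event map is therefore $1$-Lipschitz on $a\mathbb Z$.

Leak events and recurrent kicks preserve every large lattice interval $[-L,L]$, and external kicks add at most $C$ in total. Thus $|V^a|\le C$, and each event moves the voltage by at most $Ca$. We discard leak events with $z>C$, which have no effect. There are at most $C/a$ kicks, and the number of remaining leak events is Poisson with mean at most $C/a$.

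**Part (a).** Let $\pi$ vary in a ball of radius $\eta$, with kick times moving along with their arrivals. Call an event *exceptional* if, at the center of the ball, one of the following holds:

- its time is within $C\eta$ of $b$ or $t$;
- it is a kick and $d_R(\phi(r))+z$ is within $C\eta$ of an integer;
- it is a leak event and $z$ is within $C\eta$ of $|\phi(r)|$.

The contribution of an exceptional event varies by at most $Ca$, and that of any other event by at most $Ca\eta$. The expected number of exceptional events is at most $C\eta/a$. By (15),

$$
\|Z(\pi)-Z(\pi')\|_q\le C(\sqrt{a|\pi-\pi'|}+a).
$$

For $\eta=a$, the number of exceptional events has bounded moments. The oscillation of $Z$ on the whole ball then has $L^q$ norm at most $Ca$. Taking maxima over the points and pairs of an $a$-net proves (a).

**Part (b).** First fix $(\zeta,s)$ and release the chain exactly at $b$. Put $\Delta=V^a-\phi$. The mean subtracted in $Z$ is $\int_b^t\Lambda f(r,\phi)\,dr+O(Ca)$, so

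$$
\Lambda\Delta=Z+\int_b^tG\Lambda\Delta\,dr+a\sum\Lambda(r)\big[J(V^a(r-),z)-J(\phi(r),z)\big]+O(Ca).
$$

The last sum has compensator $-\int_b^t G^a\Lambda\Delta\,dr$, where $G^a=g_L+aH^E/\tau^E+aH^I/\tau^I$. Hence

$$
\Lambda\Delta=Z+\int_b^t(G-G^a)\Lambda\Delta\,dr+\mathcal M+O(Ca),\tag{16}
$$

where $\mathcal M$ is a martingale with jumps at most $Ca$. Since $J$ is bounded and monotone in $v$, we have $\langle\mathcal M\rangle\le Ca\int|\Delta|$. The pools are sums of binomial variables, so $\|G(r)-G^a(r)\|_q\le C\sqrt a$.

Using $|\Delta|\le C$ in (15) and (16) gives $\sup|\Delta|\le Q\sqrt a$. Using this bound in turn gives $\sup|\Lambda\Delta-Z|\le Qa^{3/4}$. The estimate holds simultaneously on an $a^2$-net of values $(\zeta,s)$.

It remains to pass from a net point to nearby parameters and to the true release time. At the net point, call an event *crowded* if another event lies within time $2a^2$ of it.

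Condition on the total number $k$ of events and reveal their times one by one. The times are independent with bounded densities. Each therefore falls within $2a^2$ of a previously revealed one with probability at most $Cka^2$. The number of crowded events is at most three times the number of these collisions, and so has bounded moments. Uniformly over the net, there are thus at most $Q$ crowded events. Likewise, every interval of length $4a^{3/4}$ meeting $[0,T]$ contains at most $Qa^{-1/4}$ events.

Delete from both chains the crowded events and the events within $2a^{3/4}$ of $b$ or $t$. The remaining events act in the same order, on starting values at most $a$ apart. Event maps are $1$-Lipschitz, so each deletion changes the final voltage by at most $Ca$. The two chains therefore differ by at most $Qa^{3/4}$. Together with (a), this proves (b).

**Part (c).** The leak part of $Z$ is a martingale, to which (15) applies. For the kick part, symmetrize with independent random signs. Given the events, the signed sum is a martingale in time. Its maximum has $L^4$ norm at most $Ca\|n_I\|_2^{1/2}$, where $n_I$ counts the kicks in $I$. Since $\|n_I\|_2\le C(|I|/a+1)$, the claim follows. ∎

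### A2 Proof of Lemma 5

Let $\eta=|\pi-\pi'|$, and evaluate $\gamma,\delta$ at $\pi$. Since $|D|\le Q\sqrt a$ and

$$
\sqrt{a\eta/(\gamma\delta)}\le a^{1/4}\eta+a^{3/4}/(\gamma\delta),
$$

it suffices to prove

$$
|D(\pi')-D(\pi)|\le Q\big(\sqrt{a\eta/(\gamma\delta)}+a\big).
$$

We may assume $\gamma>0$ and $\eta<\delta/4$. The knots then have the same order at $\pi$ and $\pi'$. If $t\le b$, both values of $D$ vanish, so assume $t>b$. The change in $p(\bar X)$ contributes at most $Q\eta\sqrt a$, and it remains to compare the values of $\rho$.

Let $\vartheta:[b,t]\to[b',t']$ be the piecewise linear map that matches the knots. Then $|\vartheta(v)-v|\le\eta$ and $|\vartheta'-1|\le2\eta/\delta$. The same arrivals are active at $v$ and $\vartheta(v)$. Consequently,

$$
X(\vartheta(v);s')=X(v;s)+\psi(v),\qquad \operatorname{Lip}\psi\le k:=C\eta/\delta.
$$

By Lemma 1(a), $\rho(\pi')$ differs by at most $Q(\sqrt{a\eta}+a)$ from

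$$
\hat\rho=\sup(X+\psi+Z)-\sup(X+\psi),
$$

where $X$ and $Z$ are taken at $\pi$. Adding a constant to $\psi$ does not change $\hat\rho$, so take $\psi(t_*)=0$.

Let $\ell=(a/\gamma^2)^{1/3}$. By (3) and Lemma 1(a), all four suprema in $\rho$ and $\hat\rho$ can be restricted to $|v-t_*|\le r:=Q(k/\gamma+\ell)$. On this interval $|\psi|\le kr$, and $Z$ oscillates by at most $Q\sqrt{ar}$. Therefore

$$
|\hat\rho-\rho|\le2\min\{kr,\ Q\sqrt{ar}\}.
$$

If $k\ge\gamma\ell$, the second entry is at most $Q\sqrt{ak/\gamma}$. Otherwise the first is at most $Qk\ell\le Q\sqrt{k\gamma\ell^3}=Q\sqrt{ak/\gamma}$. ∎

### A3 Proof of Eq. (13)

For $W=\Psi^{(i)}D^{(i)}$, the claim follows directly from Lemmas 2 and 5. Now let $W=\mathcal L_\Psi D$ and $\eta=|s-s'|$. The same lemmas control the boundary terms in (9), the change of the lower limit, and the change of $D$ under the integral. The remaining term is

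$$
\int\Gamma'(t)\,D(t;s)\,dt,\qquad \Gamma=\Psi(s',\cdot)-\Psi(s,\cdot),\qquad |\Gamma|\le C\eta,\quad|\Gamma'|\le C.
$$

If the range of integration is shorter than $\eta$, this is at most $Q\eta\sqrt a$. Otherwise cut the range into intervals $I_k=[t_k,t_{k+1})$ with lengths in $[\eta/2,\eta]$. Replace $D$ on $I_k$ by $D(t_k)$. By Lemma 5, based at the point $t$, this costs at most $Q(a^{1/4}\eta+\bar e)$.

Summation by parts bounds the new integral by

$$
C\eta\Big(\sup|D|+\sum_k|D(t_{k+1})-D(t_k)|\Big).
$$

Compare both endpoint values with $D(t)$ and average over $t\in I_k$. Lemma 5 gives

$$
\eta\,|D(t_{k+1})-D(t_k)|\le Q\int_{I_k}\big(a^{1/4}\eta+e(t;s)\big)\,dt.
$$

Summing over $k$ proves (13). ∎

### A4 Proof of Theorem 3

Drive the voltage by Poisson points $(r,z)$ of intensity $1/a$, independent of the pools. A point moves $v$ by $a\tilde J(f^a(r,v),z)$, where $\tilde J(x,z)=\operatorname{sgn}(x)\mathbf 1_{z<|x|}$. This displacement is nonincreasing in $v$ and lies in $\{-a,0,a\}$, so the event maps are $1$-Lipschitz. The current points inward for $|v|>C$, so $|V^a|\le C$.

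Replace $Z$ by $Z_1+Z_2$, where

$$
Z_1=(1-\mathbf E)\,a\!\sum_{b<r\le t}\!\Lambda\,\tilde J(f(r,\phi),z),\qquad Z_2=(1-\mathbf E)\int_b^t\Lambda\, f^a(r,\phi)\,dr.
$$

**Lemma 1 still holds.** For (a), treat the points as we treated leak events, with $|f(r,\phi)|$ in place of $|\phi|$. Also call a point exceptional if it lies within $C\eta$ of an arrival. The term $Z_2$ is a sum over kicks of independent $Ca$-Lipschitz functions of $\pi$, so (15) applies to it as well.

For (b), Eq. (16) is unchanged, now with

$$
\langle\mathcal M\rangle\le Ca\int\Big(|\Delta|+\sum_R|aH^R/\tau^R-g^R|\Big)dr.
$$

The same two steps give the bound $Qa^{3/4}$. Moving $s$ by $a^2$ changes the pools only within $a^2$ of their jump times. This set has length at most $Ca$ and contains at most $Q$ Poisson points, which we delete in place of the crowded events.

For (c), $Z_1$ is a martingale, and the oscillation of $Z_2$ on $I$ has $L^4$ norm at most $C|I|\sqrt a$.

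Lemmas 2, 3 and 5 and Eqs. (12)–(14) follow as before. It remains to show that the integral of $\mathbf E\rho=\mathbf EY$ over the times and the environment is $O(a^{3/4})$.

**The mean shift.** Let $\nu\le1$ be the minimum of $1$, the distances between distinct knots, and the one-sided values of $|u|$ at the knots in $[b,t]$. Fix the numbers of external spikes, and measure sets by integrating over their times, over $y$ and over $\pi$. Since $u$ is affine in $y$ with slope bounded below, $\{\nu<x\}$ has measure at most $Cx$. With Lemma 3, $\{\gamma\nu<x\}$ has measure at most $C\sqrt x$.

If $t_*$ is a knot, then $|u|\ge\nu/2$ within distance $\nu/C$ of it. Together with (3), this gives $\bar X-X(v)\ge(\gamma\nu/C)|v-t_*|$. By (7), $\mathbf EY\le Ca/(\gamma\nu)$.

Otherwise $u(t_*)=0$, so $t_*$ is at distance at least $\nu/C$ from the knots. For $\zeta=\bar X$ we have $f(t_*,\phi(t_*))=0$, and hence $|f(r,\phi(r))|\le C|r-t_*|/\nu$ on $[b,t]$. By (15),

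$$
\|O_x\|_4\le C\big(x\sqrt{a/\nu}+a\big).
$$

Thus (6) holds with $\alpha=1$, $\beta=2$, $\ell=\gamma^{-1}\sqrt{a/\nu}$ and $\omega=a/(\gamma\nu)$.

In both cases, using also Lemma 1(c), $\mathbf EY\le C\min\{\sqrt a,\ a/(\gamma\nu)\}$. The integral of this bound is at most

$$
C\int_0^{\sqrt a}\sqrt{a/x}\,dx\le Ca^{3/4}.
$$

Averaging over the numbers of external spikes completes the proof. ∎
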